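# Penalty Thresholds for Consistency of Penalized Convex Regression on the Whole Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalized convex regression estimator is known to converge on compact subsets of $(0,1)^d$ when its smoothing constant $\lambda_n$ tends to zero. We determine how fast $\lambda_n$ may tend to zero if the squared prediction error over the whole domain is to vanish in probability for every bounded convex regression function, every design distribution with full support, and all iid errors with mean zero and finite variance. For $d\ne5$, it is necessary and sufficient that $n^{\alpha}\lambda_n$ stay bounded away from zero, where $\alpha=4/(d+3)$ for $d\le4$ and $\alpha=2/(d-1)$ for $d\ge6$. For bounded errors, the exponents become $1$ and $4/(d-1)$. For $d=5$, we determine the two thresholds, $n^{-1/2}$ and $n^{-1}$, up to logarithmic factors.

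**Keywords:** convex regression, penalized convex regression, consistency, smoothing constant

## 1. Introduction

Suppose that a convex function $f_*$ on $\Omega=(0,1)^d$ is observed through
$$Y_i=f_*(X_i)+\varepsilon_i,\qquad 1\le i\le n,$$
where the $X_i$'s are independent and identically distributed (iid) with law $P$ and the $\varepsilon_i$'s are iid errors. Least squares over all convex functions is consistent on compact subsets of $\Omega$ (Seijo and Sen (2011); Lim and Glynn (2012)), but it overfits near the boundary (Balázs et al. (2015); Ghosal and Sen (2017); Liao et al. (2024)). A popular remedy is to solve
$$\begin{aligned}\text{Minimize}\quad&\frac1n\sum_{i=1}^n(Y_i-f_i)^2+\frac{\lambda_n}{n}\sum_{i=1}^n\|\xi_i\|^2\\ \text{Subject to}\quad&f_j\ge f_i+\xi_i^T(X_j-X_i),\quad1\le i,j\le n;\end{aligned}\tag{1}$$
see Chen et al. (2020), Chen and Mazumder (2020), and Bertsimas and Mundru (2021). The solution $(\hat f_i,\hat\xi_i)_{i\le n}$ defines the penalized convex regression estimator
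$$\hat g_n=\max_{i\le n}\ell_i,\qquad \ell_i(x)=\hat f_i+\hat\xi_i^T(x-X_i).$$

Lim (2021) proved that $\hat g_n\to f_*$ almost surely (a.s.), uniformly on compact subsets of $\Omega$, whenever $\lambda_n\to0$. That theorem allows $\lambda_n=0$ and excludes the region for which the penalty was introduced. The behavior near the boundary was left open.

Later results that cover the whole domain control the estimator by other means. Liao et al. (2024) impose a known bound on every subgradient. Lim (2025) penalizes the largest subgradient, for Lipschitz $f_*$ and sub-Gaussian errors. Senapati and Blanchet (2026) keep the penalty in (1), but add known bounds on the values and subgradients, and assume a uniform design and sub-Gaussian errors. The random design risk bounds of Kur et al. (2024) and Wang (2026) also require a known bound on values or slopes. To our knowledge, it has not been determined when (1) itself is consistent on all of $\Omega$ under an arbitrary design.

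This paper answers that question for the prediction error
$$R_n=\int_\Omega(\hat g_n-f_*)^2\,dP.$$
In the spirit of Stone (1977), we seek the sequences $\lambda_n\to0$ for which $R_n\to0$ in probability for every $P$ with full support and every bounded convex $f_*$. Theorems 1 and 2 characterize these sequences exactly when $d\ne5$, and up to logarithmic factors when $d=5$. Table 1 gives the thresholds. Below them, $R_n$ can be unbounded in probability even when $f_*=0$.

Table 1. The smallest admissible order of $\lambda_n$

| Errors | $d\le4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|
| Finite variance | $n^{-4/(d+3)}$ | $n^{-1/2}$, up to logarithms | $n^{-2/(d-1)}$ |
| Bounded | $n^{-1}$ | $n^{-1}$, up to logarithms | $n^{-4/(d-1)}$ |

The proof rests on an inequality for the set of large subgradients, and on deterministic bounds for the number of design points at which one large response can create a large subgradient. We also borrow several classical tools: chaining, the entropy bound of Bronshtein (1976), the lifting to a sphere used by Dudley (1974), the weighted union bound behind Occam's razor (Blumer et al. (1987)), and the resampling of one observation (Efron and Stein (1981)).

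Section 2 fixes notation, Section 3 states the results, and Section 4 proves them. Section 5 concludes.

## 2. Notation and Definitions

We put $k=d-1$. The Euclidean norm is $\|\cdot\|$, the $i$th coordinate vector of $\mathbb R^n$ is $e_i$, and $I(\cdot)$ is the indicator function. We write $P_n$ for the empirical law of the $X_i$'s and $\|g\|_n^2=\int g^2dP_n$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $n$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

We abbreviate $\lambda_n$ to $\lambda$. Let $\mathcal K$ be the closed convex cone of vectors $z=(f_i,\xi_i)_{i\le n}$ that are feasible in (1), and use the Hilbert norm $\|z\|_\lambda^2=\sum_i(f_i^2+\lambda\|\xi_i\|^2)$. The solution $z(y)$ of (1) with response vector $y$ is the projection of $(y_i,0)_{i\le n}$ onto $\mathcal K$. Hence, if $f$ and $f'$ are the fitted values for $y$ and $y'$,
$$\|z(y)-z(y')\|_\lambda^2\le\sum_i(y_i-y_i')(f_i-f_i')\le\|y-y'\|^2.\tag{2}$$

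## 3. Main Results

We use the following assumptions.

**A1.** The constants $\lambda_n$ are positive and tend to zero.

**A2.** The $X_i$'s are iid with a law $P$ on $\Omega$ that gives positive mass to every nonempty open subset of $\Omega$.

**A3.** The $\varepsilon_i$'s are iid and independent of the $X_i$'s, with mean zero and finite variance.

**A4.** $f_*$ is convex and bounded.

**A5.** The $\varepsilon_i$'s are bounded.

The support condition in A2 is used implicitly in Lim (2021). A4 takes the place of the assumption made there that the subgradients of $f_*$ are square integrable. The estimator does not use the bound on $f_*$.

Define
$$\lambda_n^*=\begin{cases}n^{-4/(d+3)},&d\le5,\\ n^{-2/(d-1)},&d\ge6,\end{cases}\qquad\qquad\lambda_n^\circ=\begin{cases}n^{-1},&d\le5,\\ n^{-4/(d-1)},&d\ge6.\end{cases}$$

**Theorem 1** *Assume A1–A4. Then $R_n\to0$ in probability in each of the following cases.*

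*(a) $d\neq5$ and $\liminf\lambda_n/\lambda_n^*>0$, or $d=5$ and $\liminf\lambda_n/(\lambda_n^*\log^2n)>0$.*

*(b) A5 holds, and either $d\ne5$ and $\liminf\lambda_n/\lambda_n^\circ>0$, or $d=5$ and $\lambda_n/(\lambda_n^\circ\log n)\to\infty$.*

**Theorem 2** *Assume A1, and let $d\ge1$ and $f_*=0$.*

*(a) If $\liminf\lambda_n/\lambda_n^*=0$, there are a design law and an error law, satisfying A2 and A3 and not depending on $n$, for which $R_n$ is not bounded in probability.*

*(b) If $\liminf\lambda_n/\lambda_n^\circ=0$, the same holds with errors uniform on $\{-1,1\}$.*

Together, the theorems give the following characterization.

**Corollary 1** *Assume A1 and $d\ne5$. Then $R_n\to0$ in probability in every model satisfying A2–A4 if and only if $\liminf\lambda_n/\lambda_n^*>0$. It does so in every model satisfying A2–A5 if and only if $\liminf\lambda_n/\lambda_n^\circ>0$.*

## 4. Proofs of the Main Results

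### 4.1 Proof of Theorem 1

There are eight steps. Steps 1 and 2 reduce the theorem to a bound on the large subgradients. Step 3 proves this bound for bounded errors and for $d=1$. Steps 4–6 are deterministic, with constants depending only on $d$. Steps 7 and 8 apply them to the remaining cases. Throughout, $n$ is large and $\lambda\le1$.

**Step 1:** We show that the following statements hold a.s.:
$$\|\hat g_n-f_*\|_n\to0,\quad\text{and}\quad\hat g_n\to f_*\text{ uniformly on compact subsets of }\Omega;\tag{3}$$
$$\text{for all large }n,\text{ every convex }g\text{ satisfies }\inf\nolimits_\Omega g\ge-C\|g\|_n.\tag{4}$$

Under A1–A3, equation (18) of Lim (2021) states that $\|\hat g_n-f_*\|_n\to0$ a.s. if $f_*$ is convex with square integrable subgradients. A bounded convex function is an $L^2(P)$ limit of maxima of finitely many affine functions. So (2) and the strong law of large numbers (SLLN) extend this conclusion to A4.

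The rest is standard (compare Seijo and Sen (2011)). Divide $\Omega$ into cubes of a small side $\delta$. For large $n$, each cube contains at least a fixed fraction of the design points, and hence a point where $|g|\le C_\delta\|g\|_n$. By convexity, $g\le C_\delta\|g\|_n$ on $[\delta,1-\delta]^d$. The subgradients at the selected point of a central cube are therefore $O(\|g\|_n)$, which gives (4). These two-sided bounds make the $\hat g_n$'s eventually equi-Lipschitz on each compact set. With A2, this gives the second part of (3).

**Step 2:** Let $L_n=\sqrt n$ if $d\le4$ and $L_n=n^{2/k}$ if $d\ge6$. If $d=5$, let $L_n$ be any positive sequence with $L_n^2\log n/n\to0$. Put
$$T_n(L)=\frac1n\sum_i\|\hat\xi_i\|^2I(\|\hat\xi_i\|>L).$$
We show that $R_n\to0$ in probability provided that
$$\text{for each }\epsilon\in(0,1)\text{ there is }K\ge1\text{ with }\limsup_n\mathbb P(T_n(KL_n)>\epsilon)\le\epsilon.\tag{5}$$

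Fix such $\epsilon$ and $K$, and put $L=KL_n$. Also fix $\eta\in(0,1)$ and a power of two $c_0\ge2\sup|f_*|+1$. If $T_n(L)\le\epsilon$, then $\hat g_n$ is $K\sqrt n$-Lipschitz. By (3), apart from an event of vanishing probability, we then have $\sup_\Omega\hat g_n\le\eta\sqrt n$, and $\hat g_n\le c_0$ at the center of $\Omega$. For each power of two $c\in[c_0,\eta\sqrt n]$, we construct a set $U\subset\Omega$ with
$$\{\hat g_n>2c\}\subset U\subset\{\hat g_n>c\}.$$

First consider the pieces with $\|\hat\xi_i\|\le L$. For $d\ge2$, the nonempty compact convex subsets of $[0,1]^d$ have a $w$-net in the Hausdorff metric with log-cardinality $O(w^{-k/2})$ (Bronshtein (1976)). Thus $O(w^{-r})$, with $r=\max(k,3)/2$, is a valid bound for every $d\ge1$. Let $D\subset[0,1]^d$ be the convex set where all these pieces are at most $c$. Take $w=c/(2L)$ and a member $D'$ of the net within $w$ of $D$. The set $U_0=\{x\in\Omega:\operatorname{dist}(x,D')>w\}$ misses $D$, and it contains every point where one of these pieces exceeds $2c$.

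Next consider a piece with $\|\hat\xi_i\|>L$ that exceeds $2c$ somewhere in $\Omega$. It is at most $c$ at the center. Hence $\|\hat\xi_i\|\ge c/\sqrt d$, and all $d+1$ coefficients of $\ell_i/c$ are $O(\|\hat\xi_i\|/c)$. Round them to multiples of $1/(2d+2)$, and let $U_i$ be the set where the rounded function exceeds $3/2$. Then $\{\ell_i>2c\}\subset U_i\subset\{\ell_i>c\}$ in $\Omega$, and $U_i$ is specified by an integer vector $\nu_i$ of norm $O(\|\hat\xi_i\|/c)$.

Let $U$ be the union of $U_0$ and these $U_i$'s. Its cost is defined as the logarithm of twice the size of the net, plus $C\sum_i(1+\|\nu_i\|)$. For large $C$, the sum of $e^{-\mathrm{cost}}$ over all possible descriptions is at most one. Moreover,
$$\mathrm{cost}(U)\lesssim1+(L/c)^r+\sum_i\frac{\|\hat\xi_i\|}{c}\,I\big(\|\hat\xi_i\|>L,\ c\le\sqrt d\|\hat\xi_i\|\big).$$
For a fixed set $U$, Chernoff's bound gives $\mathbb P(P_n(U)<P(U)/2)\le e^{-nP(U)/8}$. So, with probability at least $1-c/\sqrt n$, all the possible sets satisfy
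$$P(U)\le2P_n(U)+\frac8n\big(\mathrm{cost}(U)+\log(\sqrt n/c)\big).$$

Multiply by $16c^2$ and sum over $c$. With probability at least $1-\epsilon-2\eta-o(1)$,
$$\int\hat g_n^2I(\hat g_n>2c_0)\,dP\lesssim\frac1n\sum_i\hat f_i^2I(\hat f_i>c_0)+\epsilon+\eta+\frac1n\sum_cc^2(L/c)^r,$$
with a constant depending only on $d$. The first term is at most $4\|\hat g_n-f_*\|_n^2\to0$. The last term is $O(K^{3/2}\eta^{1/2})$ if $d\le4$, $o(1)$ if $d=5$, and $O(K^{k/2}c_0^{2-k/2})$ if $d\ge6$. The right side is therefore $O(\epsilon)$ for small $\eta$ and large $c_0$.

On $\{\hat g_n>2c_0\}$ we have $(\hat g_n-f_*)^2\le4\hat g_n^2$. The contribution of $\{\hat g_n\le2c_0\}$ to $R_n$ tends to zero a.s., by (3), (4) and dominated convergence. Hence (5) suffices.

**Step 3:** Let $z(y)=(f_i,\xi_i)$, $a\le\min_if_i$, $\sigma>0$, and $S=\{i:\|\xi_i\|>\sigma\}$. We prove
$$\lambda\sum_{i\in S}\|\xi_i\|^2\le\sum_{i\in S}(y_i-f_i)(f_i-a)\tag{6}$$
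and
$$\sigma\sqrt\lambda\,|S|\le\sum_{i\in S}(y_i-a)_+.\tag{7}$$

For $h\in(0,\infty]$, let $\phi(t)=\min(t-a,h)$ and $\phi'(t)=I(t-a<h)$. For small $\delta>0$, the function $\psi(t)=t-\delta\phi(t)$ is convex and increasing, with subgradient $\psi'=1-\delta\phi'$. Replace $(f_i,\xi_i)$ by $(\psi(f_i),\psi'(f_i)\xi_i)$ for all $i\in S$.

The new vector is feasible. Indeed, for $i\in S$ and any $j$,
$$\psi(f_i)+\psi'(f_i)\xi_i^T(X_j-X_i)\le\psi(f_i)+\psi'(f_i)(f_j-f_i)\le\psi(f_j)\le f_j.$$
For $i\notin S$ and $j\in S$, the original constraint is strict, since otherwise $\xi_j$ could be replaced by the shorter vector $\xi_i$. It therefore persists for small $\delta$.

Differentiating the objective at $\delta=0$ gives
$$\sum_{i\in S}\big[(y_i-f_i)\phi(f_i)-\lambda\phi'(f_i)\|\xi_i\|^2\big]\ge0.$$
For $h=\infty$, this is (6). For $h=\sigma\sqrt\lambda$, each summand is at most $h(y_i-a)_+-h^2$, whether or not $f_i-a<h$. This gives (7).

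From now on we condition on a design sequence satisfying (4). The event
$$\mathcal E=\Big\{\sum\nolimits_i\varepsilon_i^2\le(\mathbb E\varepsilon_1^2+1)n\Big\}$$
has probability tending to one. By (2) and (4), there is a constant $a$ with $\min_i\hat f_i\ge a$ on $\mathcal E$. There is also a constant $C_0$ with $(Y_i-a)_+\le C_0+(\varepsilon_i)_+$.

Under A5, (7) gives $\max_i\|\hat\xi_i\|\lesssim\lambda^{-1/2}$ on $\mathcal E$. This proves (5) in part (b), with $L_n=\lambda^{-1/2}$ if $d=5$.

If $d=1$, sort the design points. Then $\hat\xi_i$ is nondecreasing, with equal values at ties by uniqueness. So $S$ consists of an initial and a terminal segment. By the SLLN, the largest average of the $|\varepsilon_i|$'s over such segments is bounded in probability. Hence (7) gives $\max_i|\hat\xi_i|=O_p(\lambda^{-1/2})=O_p(\sqrt n)$, which proves part (a) for $d=1$.

**Step 4:** Let $0<w\le1$. Any family of points $x_i\in\Omega$ with unit vectors $u_i$ can be divided into $O(w^{-k/2})$ classes, within each of which
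$$(u_i-u_j)^T(x_i-x_j)\le w.\tag{8}$$

To see this, choose $t_i\ge1$ so that $q_i=x_i+t_iu_i$ has norm $\sqrt d+1$. Then
$$(u_i-u_j)^T(x_i-x_j)=(u_i-u_j)^T(q_i-q_j)-\frac{t_i+t_j}2\|u_i-u_j\|^2\le\frac14\|q_i-q_j\|^2.$$
It remains to divide the sphere into $O(w^{-k/2})$ sets of diameter at most $2\sqrt w$.

**Step 5:** Let $2\le d\le4$ and $\gamma=\max(d,3)/2$. Fix $y\in\mathbb R^n$ and $A,\sigma>0$, and put $h=\sigma\sqrt\lambda$. Write $z^0=z(y)=(f_j^0,\xi_j^0)_j$ and $z^i=z(y+Ae_i)=(f^i_j,\xi^i_j)_j$. We prove
$$\#\{i:\|\xi^0_i\|\le\sigma/2,\ \|\xi_i^i\|\ge\sigma\}\lesssim\lambda^{-k/4}(A/h)^\gamma.\tag{9}$$

By summing over $\sigma,2\sigma,4\sigma,\dots$, we may restrict attention to the indices for which $\zeta_i=\xi^i_i$ also satisfies $\|\zeta_i\|\le2\sigma$. Put $v^i=z^i-z^0$, $\Delta_{ij}=f^i_j-f^0_j$, $b_i=\Delta_{ii}$, and $\theta=A/h$. By (2),
$$h^2/4\le\|v^i\|_\lambda^2\le Ab_i\le A^2,\tag{10}$$
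so we may assume $\theta\ge1/2$. By (2) and feasibility,
$$\|v^i-v^j\|_\lambda^2\le A(f^i_i-f^i_j+f^j_j-f^j_i)\le A(\zeta_i-\zeta_j)^T(X_i-X_j).\tag{11}$$
Feasibility of $z^i$ also gives
$$G_{ij}:=f_j^0-f_i^0-\zeta_i^T(X_j-X_i)\ge b_i-\Delta_{ij}.$$

*Division into classes.* By continuity, there are $t_i\in[1/3,1]$ and a unit vector $u_i$ with $t_i\zeta_i+(1-t_i)\xi^0_i=\sigma u_i$. Since $z^0$ is feasible, $t_iG_{ij}\le f_j^0-f_i^0-\sigma u_i^T(X_j-X_i)$. Step 4 with $w=\sqrt\lambda$ therefore yields $O(\lambda^{-k/4})$ classes, within each of which
$$t_iG_{ij}+t_jG_{ji}\le h.\tag{12}$$
Let $J$ be one class. It suffices to show $|J|\lesssim\theta^\gamma$, and we may assume $|J|\ge480\theta$.

*A large subset on which $G$ is small.* Call $i,j\in J$ linked if $\Delta_{ij}>(b_i+h)/2$ or $\Delta_{ji}>(b_j+h)/2$. By (10), for each $i$ the first inequality holds for at most $4Ab_i/(b_i+h)^2\le\theta$ indices $j$. So at most $2\theta|J|$ ordered pairs are linked. For an unlinked pair, $G_{ij}\ge(b_i-h)/2\ge-h/2$, and similarly for $G_{ji}$. Then (12) gives
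$$|G_{ij}|\le5h,\qquad b_i\le10h.$$

The rows of $G$ lie in a space of dimension at most $d+2\le6$. In any finite family of such rows, a basis of maximal volume represents the others with coefficients in $[-1,1]$, by Cramer's rule.

Draw $i,j_1,\dots,j_{60}$ independently and uniformly from $J$. By exchangeability, with probability at least $1-6/61$, row $i$ is such a combination of at most six of the rows $j_1,\dots,j_{60}$. The probability that $i$ is linked to some $j_l$ is at most $120\theta/|J|\le1/4$. Hence we can fix the $j_l$'s so that the set $J'$ of indices that are representable, and linked to no $j_l$, has size $N\ge|J|/2$. For $i,j\in J'$,
$$|G_{ij}|\le30h,\qquad\|v^i\|_\lambda^2\le10Ah.$$
For any four indices $i,j,l,m\in J'$, it follows that
$$|(\zeta_i-\zeta_j)^T(X_l-X_m)|=|G_{jl}-G_{jm}-G_{il}+G_{im}|\le120h.$$

Fix $o\in J'$ and choose a basis of maximal volume among the vectors $X_i-X_o$, $i\in J'$, for their span. Let $\alpha_i$ be the coordinate vector of $X_i-X_o$. Let $\beta_i$ list the inner products of $(\zeta_i-\zeta_o)/h$ with the basis vectors. The points $p_i=\alpha_i+\beta_i$ lie in $[-121,121]^{d'}$ for some $d'\le d$, and (11) gives
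$$\|v^i-v^j\|_\lambda^2\le Ah(\beta_i-\beta_j)^T(\alpha_i-\alpha_j)\le Ah\|p_i-p_j\|^2.$$

*Chaining.* Let $\chi^i$ be the unit vector for $\|\cdot\|_\lambda$ whose only nonzero component is in the position of $\xi_i$, in the direction of $\zeta_i-\xi_i^0$. The $\chi^i$'s are orthonormal, and $\langle v^i,\chi^i\rangle_\lambda\ge h/2$.

At level $l\ge0$, divide $[-121,121]^{d'}$ into at most $4^{\gamma l}$ dyadic cubes of side $242\cdot2^{-l}$, and choose one index in each occupied cube. Let $v^{i,l}=v^j$, where $j$ is the index chosen in the cube of $p_i$, and put $v^{i,-1}=0$. The increment $v^{i,l}-v^{i,l-1}$ is constant on each cube of level $l$ and has norm $O(2^{-l}\sqrt{Ah})$. By orthonormality and the Cauchy–Schwarz inequality,
$$\sum_{i\in J'}\langle v^{i,l}-v^{i,l-1},\chi^i\rangle_\lambda\lesssim2^{(\gamma-1)l}\sqrt{AhN}.$$
Stop at a level with $2^l\asymp\sqrt\theta$ at which $\|v^i-v^{i,l}\|_\lambda\le h/4$ for all $i\in J'$. Since $\gamma>1$, summing over the levels gives
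$$Nh/4\lesssim\theta^{(\gamma-1)/2}\sqrt{AhN}=h\,\theta^{\gamma/2}\sqrt N.$$
Thus $N\lesssim\theta^\gamma$, which proves (9).

**Step 6:** Let $d\ge5$. Put $Q_n=\log^4n$ if $d=5$ and $Q_n=n^{1-4/k}$ otherwise. We show that for every $z^0\in\mathcal K$ there are $B_i\ge|f_i^0|$ and $\kappa_i>0$ with
$$\sum_iB_i^2\lesssim\|z^0\|_\lambda^2,\qquad\sum_i\kappa_i\lesssim Q_n/\lambda,\tag{13}$$
such that every $z=(f_i,\xi_i)\in\mathcal K$ satisfies
$$f_i\lesssim B_i+\sqrt{\kappa_i}\,\|z-z^0\|_\lambda,\qquad1\le i\le n.\tag{14}$$

Let $s_1\ge\dots\ge s_n$ be the numbers $((f_j^0)^2+\lambda\|\xi_j^0\|^2)^{1/2}$ in decreasing order. Put $(\Lambda,\tau)=(\log n,1/2)$ if $d=5$ and $(\Lambda,\tau)=(1,9/20)$ otherwise. Fix a power of two $M\le n$ and define $w_l=(\Lambda/M)^{2/k}2^{\tau l}$. Let $q$ be the largest $l\ge0$ with $w_l\le\sqrt\lambda$, or $q=0$ if there is none.

Let $J_q$ be the set of indices whose number is at most $s_M$. For $l=q,\dots,1$, let $J_{l-1}$ consist of those $i\in J_l$ such that, for every unit vector $u$,
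$$\#\{j\in J_l:u^T(X_i-X_j)\le w_l\}\ge2^l.$$

Attach to each $i\in J_l\setminus J_{l-1}$ a vector $u_i$ for which this fails, and apply Step 4 with $w_l$. By (8), any two indices in one class satisfy $u_i^T(X_i-X_j)\le w_l$ or $u_j^T(X_j-X_i)\le w_l$. A class of size $N$ thus has $N(N-1)/2\le2^lN$. Consequently,
$$n-|J_0|\lesssim M+\sum_{l=1}^q2^lw_l^{-k/2}=M+\frac M\Lambda\sum_{l=1}^q2^{(1-\tau k/2)l}\lesssim M.$$
Here we used $\tau k>2$ if $d\ge6$, and $q\le\log_2n$ if $d=5$.

Now let $i_0\in J_0$ and $\rho=\|z-z^0\|_\lambda$. Given $i_{l-1}\in J_{l-1}$, feasibility shows that at least $2^l$ indices $j\in J_l$ satisfy $f_j\ge f_{i_{l-1}}-w_l\|\xi_{i_{l-1}}\|$. Let $i_l$ be one among them that contributes least to $\rho^2$. Then
$$(f_{i_l}^2+\lambda\|\xi_{i_l}\|^2)^{1/2}\le s_M+2^{-l/2}\rho,\qquad0\le l\le q.$$
Hence
$$f_{i_0}\le s_M+2^{-q/2}\rho+\sum_{l=1}^q\frac{w_l}{\sqrt\lambda}\big(s_M+2^{-(l-1)/2}\rho\big)\lesssim s_M+\frac{\Lambda w_0}{\sqrt\lambda}\,\rho.$$
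The last inequality uses $\sum_{l=1}^qw_l\lesssim\sqrt\lambda$, $\sum_{l=1}^qw_l2^{-l/2}\lesssim\Lambda w_0$, and $2^{-q/2}\le2^{-\tau q}\lesssim w_0/\sqrt\lambda$.

For each $i$, take the largest $M$ for which $i\in J_0$, and set $B_i=s_M$ and $\kappa_i=\Lambda^{2+4/k}M^{-4/k}/\lambda$. For the $O(1)$ indices with no such $M$, set $B_i=s_1$ and $\kappa_i=1$. Then (14) holds. Each $M$ is used by $O(M)$ indices, because these indices are excluded at $2M$ unless $2M>n$. Summing over $M$, and using $\sum_MMs_M^2\lesssim\sum_js_j^2$, gives (13).

**Step 7:** We first record a resampling inequality. Fix $M_0$ with $\mathbb P(|\varepsilon_1|\le M_0)\ge1/2$. Let $\varepsilon'$ be an independent copy of $\varepsilon_1$, and let $\varepsilon^{(i)}$ be the error vector $\varepsilon$ with $\varepsilon_i$ replaced by $\varepsilon'$. If $\Phi_i(\varepsilon)\ge0$ vanishes whenever $\varepsilon_i\le M_0$, then
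$$\mathbb E[\Phi_i(\varepsilon);\mathcal E]\le2\,\mathbb E\big[\Phi_i(\varepsilon^{(i)});\ \mathcal E,\ |\varepsilon_i|\le M_0,\ \varepsilon'\le C\sqrt n\big].\tag{15}$$
To obtain this, insert $2I(|\varepsilon'|\le M_0)$ on the left and exchange $\varepsilon_i$ and $\varepsilon'$. Afterwards $|\varepsilon_i|\le M_0<\varepsilon'$. So if $\varepsilon^{(i)}$ satisfies the inequality defining $\mathcal E$, then $\varepsilon$ does too, and $\varepsilon'\le C\sqrt n$.

We now prove part (a) for $2\le d\le4$. The hypothesis gives
$$\lambda^{-k/4}\lesssim n\lambda,\qquad n\lambda\gtrsim n^{1/5}.$$
Let $N(\sigma)=\#\{i:\|\hat\xi_i\|>\sigma\}$ and $F(\sigma)=\mathbb E[N(\sigma);\mathcal E]$. Take $\sigma\in[\sqrt n,4^5\sqrt n]$ and $h=\sigma\sqrt\lambda$. Then $h^2\asymp n\lambda$, and $h\ge4\max(C_0,M_0)$ for large $n$. On $\mathcal E$, (7) gives
$$N(\sigma)\le\frac2h\sum_i\varepsilon_iI(\varepsilon_i>h/4,\ \|\hat\xi_i\|>\sigma).\tag{16}$$

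If $|\varepsilon_i|\le M_0$, the resampled response vector is within $M_0$ of $Y+\varepsilon'e_i$. By (2), if the $i$th subgradient for the former has norm above $\sigma$, then the one for the latter has norm above $\sigma/2$. By (9), for $\varepsilon'>0$ this happens for at most $N(\sigma/4)+Ch^2(\varepsilon'/h)^\gamma$ indices. So (15) gives, for every $\varphi\ge0$ vanishing on $(-\infty,h/4]$,
$$\mathbb E\Big[\sum_i\varphi(\varepsilon_i)I(\|\hat\xi_i\|>\sigma);\mathcal E\Big]\lesssim\mathbb E\Big[\varphi(\varepsilon')\big(F(\sigma/4)+h^2|\varepsilon'/h|^\gamma\big);\ \varepsilon'\le C\sqrt n\Big].\tag{17}$$

First take $\varphi(t)=(t/h)I(t>h/4)$. Since $\mathbb E\varepsilon_1^2<\infty$ and $(\gamma-1)/2\le k/4$, (16) and (17) give
$$F(\sigma)\lesssim\frac{F(\sigma/4)}{n\lambda}+\lambda^{-(\gamma-1)/2}\lesssim\frac{F(\sigma/4)}{n\lambda}+n\lambda.$$
Four iterations, starting from $F(\sqrt n)\le n$, yield $F(4^4\sqrt n)\lesssim n(n\lambda)^{-4}+n\lambda\lesssim n\lambda$.

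Next take $\sigma=4^5\sqrt n$ and $\varphi(t)=I(t>h/4)$. Since $\gamma\le2$, (16) and (17) give
$$\mathbb P(N(\sigma)\ge1,\ \mathcal E)\lesssim\mathbb E[\varepsilon_1^2;\varepsilon_1>h/4]\to0.$$
Thus (5) holds with $K=4^5$.

**Step 8:** It remains to prove part (a) for $d\ge5$. Let $\sigma=L_n$, with $L_n=\sqrt n/\log n$ if $d=5$, and put $t=\lambda\sigma^2/2$. By hypothesis, $t\to\infty$, while $1/(\lambda t)$ and $Q_n/(n\lambda^2)$ are bounded.

Let $W_i=(Y_i-\hat f_i)_+(\hat f_i-a)_+$. In (6), the terms with $W_i\le t$ add up to at most half of the left side. So, on $\mathcal E$,
$$n\lambda\,T_n(\sigma)\le2\sum_iW_iI(W_i>t).$$
Since $W_i\le(Y_i-a)_+^2/4$, the inequality $W_i>t$ forces $\varepsilon_i>\sqrt t>M_0$ for large $n$. We may therefore apply (15).

Use Step 6 with $z^0=z(Y)$. Let $z$ be the fit after resampling $\varepsilon_i$, where $|\varepsilon_i|\le M_0$ and $\varepsilon'>\sqrt t$. The $i$th response has increased by at most $2\varepsilon'$. So (2) and (14) give
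$$\|z-z^0\|_\lambda^2\lesssim\varepsilon'\big(B_i+\sqrt{\kappa_i}\,\|z-z^0\|_\lambda\big).$$
Solving this inequality and using (14) again gives $f_i\lesssim B_i+\kappa_i\varepsilon'$. The resampled value $W_i'$ of $W_i$ thus satisfies $W_i'\lesssim\varepsilon'(1+B_i)+\kappa_i\varepsilon'^2$.

If $t<W\le U+V$ with $U,V\ge0$, then $W\le4U^2/t+2V$. Hence
$$W_i'I(W_i'>t)\lesssim\varepsilon'^2I(\varepsilon'>\sqrt t)\Big(\frac{(1+B_i)^2}t+\kappa_i\Big).$$
On $\mathcal E$ we have $\|z^0\|_\lambda^2\lesssim n$. Summing over $i$, and using (13) and (15), we obtain
$$\mathbb E[T_n(\sigma);\mathcal E]\lesssim\mathbb E[\varepsilon_1^2;\varepsilon_1>\sqrt t]\Big(\frac1{\lambda t}+\frac{Q_n}{n\lambda^2}\Big)\to0.$$
This proves (5), and Theorem 1 follows. □

### 4.2 Proof of Theorem 2

There are four steps. We build a discrete design in which isolated observations acquire large subgradients, which $\hat g_n$ then extrapolates to unobserved atoms.

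**Step 1:** Let $u$ be a unit vector and $w>0$. Suppose that $u^T(X_i-X_j)\ge w$ for all $j\ne i$, that $Y_i>0$, and that $X_i-wu$ is a design point with fitted value at most $Y_i/2$. With $\omega=w+\lambda/w$, we claim
$$u^T\hat\xi_i\ge\frac{Y_i}{2\omega},\qquad\hat f_i\ge-\omega\,u^T\hat\xi_i.\tag{18}$$

Adding $\delta(w,u)$ to $(\hat f_i,\hat\xi_i)$ preserves feasibility for $\delta>0$. Optimality therefore gives $Y_i-\hat f_i\le(\lambda/w)u^T\hat\xi_i$. The constraint at $X_i-wu$ gives $\hat f_i-Y_i/2\le w\,u^T\hat\xi_i$. These two inequalities imply (18).

**Step 2:** We construct $P$ in stages, starting with an atom at the center of $\Omega$ and $n_0=1$. Fix a dense sequence in $\Omega$.

At stage $j$, choose $s\in(0,1/(6d))$ so that all earlier atoms lie outside $[0,6ds]^d$, and put $p=2^{-j-1}/n_{j-1}$. The sample size $n=n_j>n_{j-1}$ is chosen last. Implied constants may depend on the earlier stages, but not on $n$ or on later stages.

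Step 3 specifies numbers $0<w\le t$ with $t\to0$, and an integer $m=o(n)$ with either $m=1$ or $m\asymp t^{-k/2}$. Choose unit vectors $u_1,\dots,u_m$ whose coordinates are all at most $-1/(2\sqrt d)$, with $s\|u_l-u_{l'}\|^2\ge4t$ for $l\ne l'$. Put $x_l=s((2,\dots,2)^T+u_l)\in[s,2s]^d$. We add the following atoms:

- for each $l$, a triple consisting of an inner atom $x_l-wu_l$ of mass $p/m$, a middle atom $x_l$ of mass $1/n$, and an outer atom $x_l+tu_l$ of mass $1/n$;
- a set $\Gamma$, consisting of the corners of $[s/2,3s]^d$ and the $j$th point of the dense sequence, whose members share a mass of $1/n$ equally.

For large $n$, the stage has mass at most $2p$. So all later stages together have mass at most $1/n$, and the total mass is at most one. We give the remainder to the center. The resulting law $P$ satisfies A2.

We have $u_l^T(x_l-x_{l'})=s\|u_l-u_{l'}\|^2/2\ge2t$ for $l'\neq l$. Every earlier atom $x$ satisfies $u_l^T(x_l-x)\ge3s\sqrt d-2s\sqrt d$. Hence, for large $n$,
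$$u_l^T(x_l-x)\ge w\tag{19}$$
whenever $x$ is an earlier atom, an atom of another triple, or the inner atom of triple $l$.

**Step 3:** Let $\epsilon=\max(\lambda_n/\lambda_n^*,1/\log n)$ in part (a), and use $\lambda_n^\circ$ in place of $\lambda_n^*$ in part (b). We take $n$ from a subsequence along which $\epsilon\to0$. The parameters are as follows.

| Case | Used for | $w$ | $t$ | $m$ | $\omega$ |
|---|---|---|---|---|---|
| I | (a), $d=1$; (b), $d\le5$ | $(\epsilon/n)^{1/2}$ | $w$ | $1$ | $\le2w$ |
| II | (a), $2\le d\le5$ | $(\epsilon\lambda_n^*)^{1/2}$ | $w$ | $\asymp w^{-k/2}$ | $\le2w$ |
| III | (a), $d\ge6$ | $(\epsilon n)^{-2/k}$ | $w$ | $\asymp\epsilon n$ | $\le2\epsilon$ |
| IV | (b), $d\ge6$ | $\epsilon^{1/2}n^{-2/k}$ | $(\epsilon^{1/2}n)^{-2/k}$ | $\asymp\epsilon^{1/2}n$ | $\le2w$ |

In Cases I and IV, the errors are uniform on $\{-1,1\}$, and we put $b=1$ and $\pi=1/2$.

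In Cases II and III, stage $j$ gives the error law a mass $\pi=1/m$ at each of $\pm b$, where $b^2=2^{-j}m$. We take $n$ so large that $m\ge2^{j+1}$ and $b$ exceeds its earlier values. The remaining mass is placed at zero. This law has mean zero and variance $2$.

In all cases, $m\pi\ge1/2$, and $\pi b^2$ does not depend on $n$.

**Step 4:** Condition on the event that no observation is drawn from $\Gamma$ or from a later stage. Its probability is at least $(1-2/n)^n\ge1/10$.

Call a triple good if its middle atom is observed exactly once, with response $b$, and its outer atom is not observed. A triple is good with probability $(e^{-2}+o(1))\pi$. Two distinct triples are both good with probability $(e^{-4}+o(1))\pi^2$. By the Paley–Zygmund inequality, there is an absolute constant $c>0$ such that, with probability at least $c$, at least $cm\pi$ triples are good.

We discard two kinds of triples. The first kind consists of the good triples whose inner atom is observed fewer than $np/(2m)$ times. Since $np/m\to\infty$, their expected number is $o(m\pi)$.

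The second kind consists of the triples whose inner atom is observed at least $np/(2m)$ times and has fitted value above $b/2$. By (2), $\sum_i\hat f_i^2\le\sum_i\varepsilon_i\hat f_i$, and the fitted values agree at repeated design points. So $\sum_i\hat f_i^2$ is at most the squared norm of the projection of $\varepsilon$ onto the vectors that are constant on each atom. There are $O(m)$ occupied atoms, so $\mathbb E\sum_i\hat f_i^2\lesssim m$. The expected number of triples of the second kind is thus $O(m^2/(npb^2))=o(m\pi)$.

By Markov's inequality, with conditional probability at least $c/2$, at least $cm\pi/2$ good triples remain. In particular, at least one remains. By (19), the observation $i$ at the middle atom of each remaining triple satisfies (18), with $u=u_l$ and $Y_i=b$.

In Cases I–III, some corner $x$ of $[s/2,3s]^d$ satisfies $\hat\xi_i^T(x-X_i)\ge s\|\hat\xi_i\|/2$. Since $\omega\to0$, (18) gives $\hat g_n(x)\ge(s/2-\omega)b/(2\omega)$. Hence $R_n\gtrsim b^2/(n\omega^2)$. This is at least of order $\epsilon^{-1}$ in Cases I and III, and of order $\epsilon^{-1-k/4}$ in Case II.

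In Case IV, (18) gives $\hat g_n\ge(t-\omega)/(2\omega)\gtrsim\epsilon^{-1/2}$ at the outer atom of every remaining triple. Hence $R_n\gtrsim m/(n\epsilon)\asymp\epsilon^{-1/2}$.

Each of these bounds tends to infinity along the subsequence, uniformly over the choices at later stages. We can therefore choose $n_j$ so that $\mathbb P(R_{n_j}\ge j)\ge c/20$ for every $j$. This proves Theorem 2. □

## 5. Conclusions

Consistency on compact subsets requires no penalty, but consistency on the whole domain for every design of full support does. For bounded convex regression functions, we found the required order of $\lambda_n$ exactly when $d\ne5$. For example, the order $\lambda_n\asymp1/n$ used in the experiments of Lim (2021) is sufficient for bounded errors when $d\le4$. For general errors of finite variance, it is sufficient only when $d=1$.

The thresholds describe the worst design, and a particular design may need a smaller penalty. We have not closed the logarithmic gaps at $d=5$. Almost sure convergence of $R_n$, and convergence of the subgradients on the whole domain, also remain to be studied.
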